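\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A Short Proof of the Optimality of a Global Test for Functional Regression}

\begin{quotation}
\noindent{\it Abstract:}
Qu and Wang (2017) asserted that a smoothing spline likelihood ratio test detects a nonzero slope in the functional linear model at the minimax rate, for both polynomially and exponentially decaying eigenvalues. We give a short proof. The minimization problem that defines the spline bounds both its bias and its degrees of freedom, and the power then follows from Chebyshev's inequality for one quadratic form. The argument needs no operator perturbation, no empirical process theory and no expansion of the statistic under the alternative. The null limit and the matching lower bound are also proved. The printed hypotheses of the theorem require corrections, and we give a counterexample for each one that we correct.
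\end{quotation}

\section{Introduction}

The functional linear model relates a scalar response to a random curve. After centering, the observations are
\begin{equation}\label{model}
Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ are independent copies of a mean zero process $X$ with $\E\int X^2<\infty$ and covariance operator $\Gamma$. The errors are independent $N(0,\sigma^2)$ variables, independent of the $X_i$. The problem is to test $H_0:\beta=0$ against smooth slopes for which $\|\beta\|_\Gamma=\langle\Gamma\beta,\beta\rangle^{1/2}$ is as small as possible.

Hilgert, Mas and Verzelen (2013) found the minimax rate over ellipsoids aligned with $\Gamma$, using perturbation theory for empirical principal components. Shang and Cheng (2015) analyzed a penalized likelihood ratio test through a functional Bahadur representation. Qu and Wang (2017) studied the generalized likelihood ratio test, in the sense of Fan, Zhang and Zhang (2001), built on a smoothing spline with kernel $K$. Their main result, Theorem 4, says that this test attains the lower bound in their Theorem 3, with no alignment of $K$ and $\Gamma$. Their argument expands the estimation error, then expands the statistic under local alternatives, and finally compares empirical and population resolvents by perturbation estimates. In nonparametric regression, Liu, Shang and Cheng (2018) analyzed a related quadratic statistic conditionally on the design, and controlled the empirical spectrum by local Rademacher complexities.

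In this paper we replace the three steps of Qu and Wang by three inequalities. Inserting the true slope into the spline criterion bounds the bias. Dropping a square from the same criterion bounds the trace of the smoother matrix. The inequality $-\log(1-x)\ge x$ shows that the test rejects whenever a certain Gaussian quadratic form is positive.

Several of the devices are borrowed. Splitting an empirical trace at a \emph{population} eigenspace is the idea behind the eigenvalue tail bounds of Shawe-Taylor, Williams, Cristianini and Kandola (2005). Lundborg, Shah and Peters (2022) use a bound of this kind for functional ridge regression, and Mourtada and Rosasco (2022) treat ridge prediction error without matrix concentration. Turning a ratio of quadratic forms into a single form is classical; see Azzalini and Bowman (1993). The lower bound uses the random signs of Ingster (1993), as Qu and Wang do.

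Read literally, the optimality theorem of Qu and Wang is false, and the version proved here differs from it in three ways.
\begin{enumerate}
\item The infimum of the power is taken over a Sobolev ball, of arbitrary radius. They specify no radius.
\item Under exponential decay, the smoothing parameter satisfies $\lambda=O(\sqrt{\log n}/n)$. They allow larger values, up to $o(n^{-1/2})$.
\item The fourth moment condition holds in every direction, as in Cai and Yuan (2012) and Shang and Cheng (2015). They impose it only along eigenfunctions of $\Gamma$, and omit it from the lower bound.
\end{enumerate}
Proposition \ref{prop:nec} shows that none of these changes can be undone. Theorem \ref{thm:power}(a), from which the optimality is read off, needs none of them.

Section 2 describes the spline, the test and its null distribution. Section 3 states the lower bound and the main theorem, and examines their hypotheses. Section 4 is a brief discussion. The theorems are proved in Section 5. Section 6 proves the two propositions about the hypotheses, and is not used in Section 5.

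\section{Generalized Likelihood Ratio Test}

\subsection{Notation and definitions}

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix. Put
\[
\bX b=(\langle X_1,b\rangle,\dots,\langle X_n,b\rangle)^T,\qquad
\|b\|_{\hat\Gamma}^2=|\bX b|^2/n,\qquad
J(b)=\int_0^1(b^{(m)})^2 .
\]
The Sobolev space $W_2^m$, with $\|b\|_K^2=\sum_{j<m}b^{(j)}(0)^2+J(b)$, is the reproducing kernel Hilbert space $\cH(K)$ of the spline kernel $K$ (Wahba, 1990). The operator $K^{1/2}$ maps $L_2$ isometrically onto $\cH(K)$ (Cucker and Smale, 2002).

Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $K^{1/2}\Gamma K^{1/2}$, with orthonormal eigenfunctions $\varphi_k$. This is the operator $T\Gamma T^*$ of Qu and Wang with their choice $T=K^{1/2}$. The functions $e_k=K^{1/2}\varphi_k$ are orthonormal in $\cH(K)$, and $\bX$ vanishes almost surely on their orthogonal complement. With $v_k=\bX e_k$ we therefore have
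\begin{equation}\label{basis}
\E\langle X,e_j\rangle\langle X,e_k\rangle=s_k\delta_{jk},\qquad
\bX b=\sum_k\langle b,e_k\rangle_K\,v_k\quad(b\in\cH(K)).
\end{equation}

Throughout we work in one of their two regimes, with their rate $\rho_n$ and their full range of smoothing parameters:
\begin{description}
\item[(P)] $s_k\asymp k^{-2r}$ with $r>1/2$; \ $\rho_n=n^{-2r/(4r+1)}$; \ $\lambda=c\rho_n^2$ for some $c>0$.
\item[(E)] $s_k\asymp e^{-2rk}$ with $r>0$; \ $\rho_n=\{\log n/(2rn^2)\}^{1/4}$; \ $\lambda^{-1}=O(n)$ and $\lambda=o(n^{-1/2})$.
\end{description}
Let $d_n=n^2\rho_n^4$, which equals $n^{2/(4r+1)}$ in (P) and $\log n/(2r)$ in (E). Let $M_\lambda=\#\{k:s_k\ge4\lambda\}$. Then
\begin{equation}\label{orders}
M_\lambda\asymp d_n,\qquad \sum_{k>M_\lambda}s_k=O(\lambda d_n),\qquad d_n=o(\sqrt n).
\end{equation}
Indeed, $M_\lambda$ is of order $\lambda^{-1/(2r)}$ or $\log\lambda^{-1}$, and $\sum_{k>M}s_k=O(Ms_{M+1})$ in both regimes. For the last relation, the $\sqrt{s_k}$ are the singular values of $\Gamma^{1/2}K^{1/2}$, a product of two Hilbert--Schmidt operators. They are thus summable, so $r>1$ holds automatically in (P).

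The following condition is assumed only where it is mentioned.
\begin{description}
\item[(A)] There is a constant $C$ such that $\E\langle X,b\rangle^4\le C\|b\|_\Gamma^4$ for all $b\in\cH(K)$.
\end{description}
Let $G_M$ be the $M\times M$ matrix with entries $v_j^Tv_k/(n\sqrt{s_js_k})$. It has mean $I$, and for fixed $M$ it tends to $I$ by the law of large numbers. Under (A) each entry has variance at most $C/n$, by the Cauchy--Schwarz inequality. Summing over the entries gives
\begin{equation}\label{gram}
\E\|G_M-I\|^2\le CM^2/n .
\end{equation}

\subsection{The smoothing spline estimator}

With $\bY=(Y_1,\dots,Y_n)^T$, the estimator $\hat\beta$ minimizes $|\bY-\bX b|^2+n\lambda J(b)$ over $b\in W_2^m$. The first theorem contains all that the main proof uses about it.

\begin{theorem}\label{thm:spline}
For every $\lambda>0$, $\bX\hat\beta=S\bY$, where $S$ is a symmetric matrix that depends only on $\lambda$ and the design, and $0\le S\le I$.

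(a). If $f=\bX b$ with $b\in W_2^m$, then $f^TSf\ge|f|^2-n\lambda J(b)$.

(b). For every $M\ge0$, \ $\E\tr S\le m+M+\lambda^{-1}\sum_{k>M}s_k$.
\end{theorem}

\subsection{Generalized likelihood ratio test}

Put $A_n=S-S^2/2$, so that $S/2\le A_n\le S$ and $A_n\le I/2$. The test statistic is
\begin{equation}\label{tau}
\tau_{n,\lambda}=\frac n2\log\frac{|\bY|^2}{|\bY-\bX\hat\beta|^2}
=-\frac n2\log\Big(1-\frac{2\bY^TA_n\bY}{|\bY|^2}\Big).
\end{equation}
Let $\mu_n=\tr A_n$ and $\sigma_n^2=2\tr A_n^2$, and let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The test of Qu and Wang rejects when $\tau_{n,\lambda}>\mu_n+z_\alpha\sigma_n$. By the next theorem its size tends to $\alpha$.

\begin{theorem}\label{thm:null}
Assume (P) or (E).

(a). We have $\sigma_n^2\le\mu_n=O_p(d_n)$, and $\sigma_n\to\infty$ in probability. Under (A), moreover, $\PP(\sigma_n^2\ge M_\lambda/4)\to1$, so the order $d_n$ is exact.

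(b). Under $H_0$, $(\tau_{n,\lambda}-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$.
\end{theorem}

\section{Optimal Test}

\subsection{Minimax lower bound}

Fix $0<L<\infty$. The alternative set, and the total error of a test $\phi_n$, are
\begin{gather*}
\cF_L(\rho)=\{\beta\in\cH(K):\|\beta\|_K\le L,\ \|\beta\|_\Gamma\ge\rho\},\\
\gamma_n(\phi_n,\rho)=\PP_0(\phi_n=1)+\sup_{\beta\in\cF_L(\rho)}\PP_\beta(\phi_n=0).
\end{gather*}

\begin{theorem}\label{thm:lower}
Assume (A), and (P) or (E). If $\rho_n'/\rho_n\to0$, then
\[
\liminf_{n\to\infty}\ \inf_{\phi_n}\gamma_n(\phi_n,\rho_n')\ge1 .
\]
\end{theorem}

\subsection{Optimality of the likelihood ratio test}

The main theorem shows that the test reaches this bound.

\begin{theorem}\label{thm:power}
Assume (P) or (E).

(a). The power tends to one along every sequence $\beta_n\in W_2^m$ for which
\begin{equation}\label{sep}
\frac{\|\beta_n\|_{\hat\Gamma}^2}{\rho_n^2+\lambda J(\beta_n)}\longrightarrow\infty\quad\text{in probability.}
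\end{equation}

(b). Assume also (A) and $\lambda=O(\rho_n^2)$, the latter being automatic in (P). Then, for every sequence $c_n\to\infty$,
\[
\inf_{\beta\in\cF_L(c_n\rho_n)}\PP_\beta\big(\tau_{n,\lambda}>\mu_n+z_\alpha\sigma_n\big)\longrightarrow1 .
\]
\end{theorem}

We now compare these hypotheses with the printed ones. Let $(\eta_k,\psi_k)$ be the eigenvalues and orthonormal eigenfunctions of $\Gamma$. The moment condition of Qu and Wang is
\begin{description}
\item[(A1)] $\int_0^1\E X^4<\infty$, and $\E\langle X,\psi_k\rangle^4\le C\eta_k^2$ for all $k$.
\end{description}
It is enough in the familiar cases.

\begin{proposition}\label{prop:A1}
Theorem \ref{thm:power}(b) holds with (A1) in place of (A) if the scores $\langle X,\psi_k\rangle$ are independent, or if the $\psi_k$ are eigenfunctions of $K$, or if $\eta_k=O(k^{-2})$.
\end{proposition}

It is not enough in general, and the other corrections are needed as well.

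\begin{proposition}\label{prop:nec}
(a). Under (A), and (P) or (E), the conclusion of Theorem \ref{thm:power}(b) with $L=\infty$ fails for every test of asymptotic size $\alpha<1$.

(b). Assume (A) and (E), with $\Gamma$ injective. If $\lambda/\rho_n^2\to\infty$, there are $c_n\to\infty$ and $\beta_n\in\cF_L(c_n\rho_n)$ along which the power tends to $\alpha$.

(c). In each of (P) and (E) there is a process satisfying (A1) for which the conclusion of Theorem \ref{thm:power}(b) fails for every test of asymptotic size $\alpha<1$.

(d). In each of (P) and (E), Theorem \ref{thm:lower} becomes false if (A) is deleted.
\end{proposition}

\section{Discussion}

The proof of Theorem \ref{thm:power} never needs $\hat\Gamma$ to approximate $\Gamma$ as an operator. It needs an upper bound on one number, $\tr S$, and a lower bound on another, $|\bX\beta|^2$. The first is a first moment computation. The second concerns one slope at a time, because the infimum over $\beta$ stands outside the probability. Since the statistic is bounded below instead of expanded, near and distant alternatives are handled together. We do not treat the data-driven choice of $\lambda$, which is a separate result of Qu and Wang (their Theorem 5).

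\section{Proofs of Theorems}

The test is unchanged when $\bY$ is divided by $\sigma$. This only rescales $\beta$, $L$, $c_n$ and $\rho_n'$ by a constant, so we take $\sigma=1$ from now on.

\subsection{Proof of Theorem \ref{thm:spline}}

Write $b=p+g$, where $p$ is the Taylor polynomial of $b$ at $0$ of degree less than $m$. The remainder $g$ ranges over a closed subspace of $\cH(K)$, and $\|g\|_K^2=J(b)$. Let $B$ be the orthogonal projection of $\mathbb R^n$ onto the space of vectors $\bX p$, and put $Ug=(I-B)\bX g$.

For data $y$, minimizing over $p$ leaves the ridge criterion $|(I-B)y-Ug|^2+n\lambda\|g\|_K^2$. With $R=UU^*(UU^*+n\lambda I)^{-1}$, which satisfies $BR=RB=0$, its minimizer has $Ug=Ry$ and its minimum is $y^T(I-B-R)y$. Thus $S=B+R$ is symmetric, $0\le S\le I$, and
\begin{equation}\label{var}
y^TSy=\max_b\big\{2y^T\bX b-|\bX b|^2-n\lambda J(b)\big\}.
\end{equation}
(Also $A_n=R-R^2/2+B/2$, which is the form in which Qu and Wang define it.) Taking $y=\bX b$ and evaluating the right side at $b$ proves (a).

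For (b), let $V$ be spanned by the vectors $\bX p$ and $v_1,\dots,v_M$, so that $\dim V\le m+M$. If $y\perp V$, then \eqref{basis} gives $y^T\bX b=\sum_{k>M}g_k\,y^Tv_k$, where $g_k=\langle g,e_k\rangle_K$ and $\sum g_k^2\le J(b)$. Dropping $|\bX b|^2$ from \eqref{var},
\[
y^TSy\le\sum_{k>M}\max_{x\in\mathbb R}\big(2x\,y^Tv_k-n\lambda x^2\big)=\frac1{n\lambda}\sum_{k>M}(y^Tv_k)^2 .
\]
Sum this over an orthonormal basis of $V^\perp$, and use $S\le I$ on $V$. We get
\[
\tr S\le m+M+\frac1{n\lambda}\sum_{k>M}|v_k|^2 ,
\]
and $\E|v_k|^2=ns_k$. \qed

\subsection{Proof of Theorem \ref{thm:null}}

(a). We have $\sigma_n^2\le\mu_n\le\tr S$, and $\E\tr S=O(d_n)$ by Theorem \ref{thm:spline}(b) and \eqref{orders}.

For the lower bound, suppose that $M\le M_\lambda$ and $G_M\ge I/2$. For $b=\sum_{k\le M}b_ke_k$,
\[
|\bX b|^2\ge\frac n2\sum_{k\le M}s_kb_k^2\ge2n\lambda\|b\|_K^2 .
\]
By Theorem \ref{thm:spline}(a), $f^TSf\ge|f|^2/2$ on a space of dimension $M$. So $S$ has $M$ eigenvalues in $[1/2,1]$, and $\sigma_n^2\ge2M(3/8)^2\ge M/4$. Our supposition holds with probability tending to one for every fixed $M$. Under (A) it does so for $M=M_\lambda$, by \eqref{orders} and \eqref{gram}.

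(b). Under $H_0$, $q=\bY^TA_n\bY$ is nonnegative with mean $O(d_n)$, and $|\bY|^2=n+O_p(\sqrt n)$. By \eqref{tau} and \eqref{orders},
\begin{equation}\label{null}
\tau_{n,\lambda}=q+O_p\big(d_n/\sqrt n+d_n^2/n\big)=q+o_p(1).
\end{equation}
Given the design, $q$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues $a_i\in[0,1/2]$ of $A_n$. It has mean $\mu_n$ and variance $\sigma_n^2$. By the Berry--Esseen inequality, the conditional distribution function of $(q-\mu_n)/\sigma_n$ differs from the standard normal one by at most a constant times $\sum a_i^3/\sigma_n^3\le1/\sigma_n$. Part (a) and bounded convergence finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $M$ and $\rho$ depend on $n$ in such a way that
\begin{equation}\label{prior}
M=o(\sqrt n),\qquad n^2\rho^4/M\to0 .
\end{equation}
For independent uniform signs $\xi_1,\dots,\xi_M$, independent of the design, put
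\[
\beta_\xi=\rho M^{-1/2}\sum_{k\le M}\xi_ks_k^{-1/2}e_k .
\]
Then $\|\beta_\xi\|_\Gamma=\rho$ and $\|\beta_\xi\|_K^2\le\rho^2/s_M$. The likelihood ratio of the mixture $\E_\xi\PP_{\beta_\xi}$ to $\PP_0$ is $\ell=\E_\xi\exp(\bY^T\bX\beta_\xi-|\bX\beta_\xi|^2/2)$. Let $\xi'$ be an independent copy of $\xi$ and let $a=n\rho^2/M$. Gaussian integration and $\cosh x\le e^{x^2/2}$ give
\[
\E_0(\ell^2\mid\bX)=\E_{\xi,\xi'}e^{a\xi^TG_M\xi'}
\le\E_\xi e^{a^2|G_M\xi|^2/2}
\le\exp\Big(\frac{n^2\rho^4}{2M}\|G_M\|^2\Big).
\]
The right side tends to $1$ in probability, by \eqref{gram} and \eqref{prior}. Since $\E_0(|\ell-1|\mid\bX)$ is at most both $2$ and $\{\E_0(\ell^2\mid\bX)-1\}^{1/2}$, we get $\E_0|\ell-1|\to0$. Hence, uniformly over tests,
\begin{equation}\label{tv}
\PP_0(\phi_n=1)+\E_\xi\PP_{\beta_\xi}(\phi_n=0)\ge1-\E_0|\ell-1|\longrightarrow1 .
\end{equation}
Now take $\rho=\rho_n'$, and $M=M_\lambda$ for $\lambda=\rho_n^2$, a value allowed in both regimes. Then \eqref{prior} follows from \eqref{orders}. Also $\|\beta_\xi\|_K\le\rho_n'/(2\rho_n)\to0$, so every $\beta_\xi$ lies in $\cF_L(\rho_n')$ for large $n$. \qed

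\subsection{Proof of Theorem \ref{thm:power}}

(a). Put $t=\mu_n+z_\alpha\sigma_n$ and $Q=A_n-(t/n)I$. By \eqref{tau}, $\tau_{n,\lambda}\ge n\bY^TA_n\bY/|\bY|^2$. So the test rejects whenever $\bY^TQ\bY>0$.

Let $f=\bX\beta_n$ and $F=|f|^2$. Condition \eqref{sep} says that $\sqrt{d_n}+n\lambda J(\beta_n)=o_p(F)$. By Theorem \ref{thm:null}(a), $\sigma_n^2$ and $t$ are $O_p(d_n)$, and $d_n=o(n)$. Given the design, $\bY\sim N(f,I)$. Using $A_n\ge S/2$ and Theorem \ref{thm:spline}(a) for the mean, and $0\le A_n\le I/2$ for the variance,
\begin{align*}
\E(\bY^TQ\bY\mid\bX)&=f^TQf+\tr Q\ \ge\ \frac{F-n\lambda J(\beta_n)}2-\frac{tF}n-z_\alpha\sigma_n=\frac F2+o_p(F),\\
\Var(\bY^TQ\bY\mid\bX)&=2\tr Q^2+4|Qf|^2\ \le\ 2\sigma_n^2+\frac{4t^2}n+\Big(1+\frac{2|t|}n\Big)^2F=o_p(F^2).
\end{align*}
By Chebyshev's inequality, $\PP(\bY^TQ\bY\le0\mid\bX)\to0$ in probability. Bounded convergence proves (a).

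(b). It suffices to treat an arbitrary sequence $\beta_n\in\cF_L(c_n\rho_n)$. By (A), the ratio $\|\beta_n\|_{\hat\Gamma}^2/\|\beta_n\|_\Gamma^2$ has mean $1$ and variance at most $C/n$. Since $\lambda J(\beta_n)\le\lambda L^2=O(\rho_n^2)$, condition \eqref{sep} holds. \qed

\section{Proofs of Propositions}

\noindent{\it Proof of Proposition \ref{prop:A1}.}
If the scores are independent, expanding the fourth power gives (A) with constant $C+3$. In the other two cases,
\[
\sup_{\|\beta\|_K\le L}\ \sum_{k>D}\eta_k\langle\beta,\psi_k\rangle^2=O(D^{-2}).
\]
This is clear if $\eta_k=O(k^{-2})$. If the $\psi_k$ are eigenfunctions of $K$, number them to match the $s_k$. The supremum is then $L^2s_{D+1}$, and $r>1$ in (P).

Take $D=\lceil1/\rho_n\rceil$, so that $D^2=o(n)$. Split $\beta_n\in\cF_L(c_n\rho_n)$ as $\beta'+\beta''$, where $\beta'$ is its $L_2$ projection on $\psi_1,\dots,\psi_D$. Then $\|\beta''\|_\Gamma=O(\rho_n)$. Hence $\|\beta''\|_{\hat\Gamma}=O_p(\rho_n)$ and $\|\beta'\|_\Gamma/\rho_n\to\infty$. By the Minkowski and Cauchy--Schwarz inequalities, (A1) gives $\E\langle X,\beta'\rangle^4\le CD^2\|\beta'\|_\Gamma^4$. Thus $\|\beta'\|_{\hat\Gamma}/\|\beta'\|_\Gamma\to1$ in probability, and \eqref{sep} follows. \qed

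\medskip
\noindent{\it Proof of Proposition \ref{prop:nec}.}
(a). Choose $M=o(\sqrt n)$ with $M/d_n\to\infty$. Put $c_n=(M/d_n)^{1/8}$ and $\rho=c_n\rho_n$. Then \eqref{prior} holds and $\beta_\xi\in\cF_\infty(c_n\rho_n)$. By \eqref{tv}, the minimal power is at most $\alpha+o(1)$.

\smallskip
(b). Choose $w_n\to\infty$ with $w_n^2=o(\lambda/\rho_n^2)$, and $k=k_n$ with $s_k\asymp w_n\rho_n^2$. Then $s_k=o(\lambda)$. Take $\beta_n=Le_k$, so that $\|\beta_n\|_\Gamma/\rho_n\to\infty$ and $f=\bX\beta_n=Lv_k$.

Write $b=p+g$ as before. Uniformly in $b$, we have $\|p\|_K\le O_p(1)\|p\|_{\hat\Gamma}$, by the injectivity of $\Gamma$ and the law of large numbers in dimension $m$. Also $\|g\|_{\hat\Gamma}^2\le J(b)\sum_j|v_j|^2/n=O_p(1)J(b)$. Therefore $\|b\|_K^2\le O_p(1)\{\|b\|_{\hat\Gamma}^2+J(b)\}$. As $\lambda\le1$ eventually, \eqref{var} and \eqref{basis} yield
\[
f^TA_nf\le f^TSf\le\frac{O_p(1)}{n\lambda}\sum_j(v_k^Tv_j)^2
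=O_p\Big(\frac{ns_k^2+s_k}{\lambda}\Big)=o_p(\sqrt{d_n}).
\]
Here we used $\E(v_k^Tv_j)^2\le n^2s_k^2\delta_{jk}+Cns_ks_j$, which follows from (A). The conditional variance of $f^TA_n\epsilon$ is at most $f^TA_nf$. So $\bY^TA_n\bY=\epsilon^TA_n\epsilon+o_p(\sigma_n)$, by Theorem \ref{thm:null}(a). Finally $|f|^2=O_p(ns_k)=o_p(\sqrt n)$, so $|\bY|^2=n+O_p(\sqrt n)$ and \eqref{null} still holds. Thus $(\tau_{n,\lambda}-\mu_n)/\sigma_n$ has the same limit as under $H_0$.

\smallskip
(c). Take $m=1$, so that $K(s,t)=1+\min(s,t)$. Its orthonormal eigenfunctions $u_l$ are multiples of $\cos\omega_l(1-t)$, where $\omega_l\tan\omega_l=1$. They are uniformly bounded, and the eigenvalues are $\omega_l^{-2}\asymp l^{-2}$. Divide the positive integers into blocks $I_j=[k_j,k_{j+1})$, with $k_1=1$ and $k_{j+1}=k_j+D_j$, using the following parameters.
\[
\begin{array}{c|ccccc}
 & r & D_j & h_j & l(k),\ k\in I_j & n_j\\ \hline
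\text{(P)} & 4 & k_j^5 & 4^jk_j^{-6} & 2^j(2\lfloor k^4/k_j^3\rfloor+1) & k_j^9\\
\text{(E)} & \log3 & 4^{k_j} & 4^j9^{-k_j} & 2^j3^{k-k_j} & 10^{k_j}
\end{array}
\]
In both rows the map $l$ is injective, $\sum_jD_jh_j<\infty$, and $n_j/D_j^2\to0$. Let
\[
X=\sum_j\sqrt{h_j}\sum_{k\in I_j}\zeta_ku_{l(k)} .
\]
The $\zeta_k$ are independent and standard normal, except that $\zeta_{k_j}$ takes each of the values $\pm D_j$ with probability $D_j^{-2}/2$ and is otherwise zero. All have variance one. The positive eigenvalues of $K^{1/2}\Gamma K^{1/2}$ are the numbers $h_j\omega_{l(k)}^{-2}$, which are of order $k^{-8}$ or $9^{-k}$, as required.

To check (A1), note that $\E\zeta_{k_j}^4=D_j^2$, so $\E X(t)^4$ is at most a constant times $(\sum_jD_jh_j)^2$. On the span of $\{u_{l(k)}:k\in I_j\}$ we have $\Gamma=h_jI$. Choose there an orthonormal basis each of whose members $\psi$ has $\langle\psi,u_{l(k_j)}\rangle=D_j^{-1/2}$. Then $h_j^{-1/2}\langle X,\psi\rangle$ is $D_j^{-1/2}\zeta_{k_j}$ plus an independent $N(0,1-D_j^{-1})$ variable, and its fourth moment is at most $4$.

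Let $\beta_j$ be a multiple of $u_{l(k_j)}$ with $\|\beta_j\|_K=L$. Then $\|\beta_j\|_\Gamma^2$ is of order $k_j^{-8}$ or $9^{-k_j}$, while $\rho_{n_j}^2$ is of order $k_j^{-144/17}$ or $\sqrt{k_j}\,10^{-k_j}$. So $\|\beta_j\|_\Gamma/\rho_{n_j}\to\infty$. At sample size $n_j$, however, $\PP(\bX\beta_j\ne0)\le n_j/D_j^2\to0$. The power of any test at $\beta_j$ therefore differs from its size by $o(1)$.

The repeated eigenvalues of $\Gamma$ are inessential. Replace $X$ by $\Lambda X$ and $\beta_j$ by $\Lambda^{-1}\beta_j/2$, where $\Lambda$ is diagonal in the chosen basis, is the identity on $\ker\Gamma$, and makes the positive eigenvalues distinct. Take $\Lambda$ so close to the identity on block $j$ that it changes $\|\cdot\|_K$ there by a factor of at most $2$, and moves the $j$th summand of $X$ by at most $2^{-j}$ in $L_4(\PP\otimes dt)$. The blocks are orthogonal in $\cH(K)$, so by the min--max principle the $s_k$ change by bounded factors. Now (A1) holds for every eigenfunction, and the conclusion is unchanged.

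\smallskip
(d). Let $Z$ be a centered Gaussian process in regime (P) or (E), and let $n_j=2^{j^{10}}$. Put $X=WZ$, where $W\ge0$ is independent of $Z$, $W^2=n_j/j^3$ with probability $j/n_j$ for $j\ge1$, and $W=0$ otherwise. Since $\E W^2=\sum j^{-2}<\infty$, the process $X$ is in the same regime. The strong law for the squared standardized scores of $Z$ shows that $X$ determines $W$ almost surely.

At sample size $n_j$, some observation has $W_i^2=n_j/j^3$ with probability at least $1-e^{-j}$. Take the first such $i$, and reject if $|Y_i|>j^{1/4}$. The size tends to zero. If $\|\beta\|_\Gamma^2\ge j^4/n_j$, then given the $W$'s, $Y_i$ is centered normal with variance at least $j/\E W^2$. So the power tends to one uniformly over such $\beta$. The conclusion of Theorem \ref{thm:lower} thus fails for $\rho_n'=n^{-1/2}(\log_2n)^{1/5}=o(\rho_n)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
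\item Azzalini, A. and Bowman, A. (1993). On the use of nonparametric regression for checking linear relationships. {\it J. Roy. Statist. Soc. B} {\bf 55}, 549--557.
\item Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. {\it J. Amer. Statist. Assoc.} {\bf 107}, 1201--1216.
\item Cucker, F. and Smale, S. (2002). On the mathematical foundations of learning. {\it Bull. Amer. Math. Soc.} {\bf 39}, 1--49.
\item Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. {\it Ann. Statist.} {\bf 29}, 153--193.
\item Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. {\it Ann. Statist.} {\bf 41}, 838--869.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\it Math. Methods Statist.} {\bf 2}.
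\item Liu, M., Shang, Z. and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.
\item Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. {\it J. Roy. Statist. Soc. B} {\bf 84}. arXiv:2101.07108.
\item Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\item Qu, S. and Wang, X. (2017). Optimal global test for functional regression. arXiv:1710.02269.
\item Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. {\it Ann. Statist.} {\bf 43}, 1742--1773.
\item Shawe-Taylor, J., Williams, C. K. I., Cristianini, N. and Kandola, J. (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. {\it IEEE Trans. Inform. Theory} {\bf 51}, 2510--2522.
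\item Wahba, G. (1990). {\it Spline Models for Observational Data}. SIAM, Philadelphia.
\end{list}

\end{document}
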